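# A Local Law for the Matrix Behind the Direct Estimator of Precision Matrix Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhou, Xie and Chen estimate the eigenvalues of a large precision matrix by an explicit sum over the sample eigenvalues, and the covariance of their estimator by a second such sum. We observe that both sums are built from the entries of one $N\times N$ matrix, and we ask where the eigenvalues of this matrix lie. For complex Gaussian data, its characteristic polynomial is the minimum variance unbiased estimator of that of the precision matrix. Yet its eigenvalues fill a two-dimensional region of the complex plane, with an explicit density. We prove that the log-modulus of the polynomial is within $O(\log K)$ of a deterministic function, where $K$ is the sample size. The constant is absolute, and the result holds for real and complex Gaussian data, every $K\ge N+4$ and every population covariance. It gives a local law down to the optimal scale, up to a logarithm. Under spectral separation, each component of the region carries exactly as many eigenvalues as the corresponding multiplicity, and their centroid is the direct estimator plus an explicit shift of order $1/K$. Finally, the direct estimator is consistent if and only if distinct population eigenvalues lie in distinct components.

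**Index Terms**—Precision matrix, random matrix theory, G-estimation, finite free deconvolution, local law.

## I. Introduction

The eigenvalues of a covariance matrix and of its inverse, the precision matrix, are basic parameters in array processing and multivariate statistics. When the dimension $N$ is comparable to the sample size $K$, the eigenvalues $\hat\sigma_1<\dots<\hat\sigma_N$ of the sample covariance matrix (SCM) are inconsistent, and random matrix theory (RMT) is needed to correct them.

Mestre [2] constructed consistent estimators for the case where the sample spectrum splits into one cluster per population eigenvalue. Yao *et al.* [3] found their fluctuations. Moment methods [4], [5] avoid the splitting assumption, and Ryan and Debbah [6] discuss passing from deconvolved moments to eigenvalues through a characteristic polynomial.

Recently, Zhou, Xie and Chen [1] obtained a closed-form estimator $\breve\gamma_m$ of the $m$th distinct eigenvalue of the precision matrix, and an estimator $\hat{\boldsymbol\Theta}$ of its asymptotic covariance. Define the $N\times N$ matrix $\mathbf D$ by

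$$
\mathbf D_{kk}=\frac1K\Big(\frac{K-N}{\hat\sigma_k}+\sum_{l\ne k}\frac1{\hat\sigma_k-\hat\sigma_l}\Big),\qquad \mathbf D_{kl}=\frac1{K(\hat\sigma_k-\hat\sigma_l)}\quad(k\ne l).\tag{1}
$$

If $\mathcal N_m$ is the $m$th block of consecutive indices, of size $N_m$, the formulas of [1] become

$$
\breve\gamma_m=\frac1{N_m}\sum_{k\in\mathcal N_m}\mathbf D_{kk},\qquad \hat{\boldsymbol\Theta}_{mn}=-\frac{K^2}{N_mN_n}\sum_{k\in\mathcal N_m}\sum_{l\in\mathcal N_n}\mathbf D_{kl}^2\quad(m\ne n).\tag{2}
$$

The direct estimator is thus a normalized block trace of $\mathbf D$. The eigenvalues of $\mathbf D$ can be computed without knowing any multiplicities. Where are they, and what do they estimate?

The matrix $\mathbf D$ is a differentiation matrix of the kind studied by Calogero [7]. We will see that its characteristic polynomial is a deconvolution in the sense of finite free probability [8]. The closest earlier work treats the additive analogue. Hall and Ho [9] conjectured that the heat operator turns the characteristic polynomial of a Gaussian Hermitian matrix into a polynomial whose zeros obey the circular law, and they supported this with exact second moments. Assiotis [10] proved their conjecture for elliptic Gaussian sources with planar targets, and Hall and Vu [11] proved a version for general polynomials. These results identify limiting measures for the heat operator. We are not aware of a published counterpart for sample covariance matrices, or of a local law in either setting. The geometry that we find parallels that of Biane [12] and of Ho and Zhong [13] for additive models.

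This paper makes two contributions. The first and main one is a nonasymptotic local law for the eigenvalues of $\mathbf D$. It has the form of the local circular law [14], with a logarithmic error and no condition on the population spectrum. As for random polynomials with independent coefficients [15], the proof combines a moment bound with anti-concentration. Here the coefficients are strongly dependent. We handle this by interpolating an explicit extremal polynomial at the sample eigenvalues, which shows that the randomness of one sample eigenvalue is enough.

The second contribution relates the eigenvalues of $\mathbf D$ to $\breve\gamma_m$. We prove an exact separation theorem in the complex plane, and we find the limit of $\breve\gamma_m$ when separation fails. That case is examined in [1] by simulation only.

Section II fixes the setting and Section III states the results. Section IV contains the proofs, Section V gives examples and Section VI concludes. Two lemmas are proved in the appendices.

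## II. Notations, Assumptions and Useful Results

### A. Notations and Assumptions

*1) Notations:* We write $z=x+\mathsf iy$. The letter $C$ denotes a positive absolute constant that may change from line to line. The Laplacian is $\Delta$, the rising factorial is $(a)_j$, and $\mathbf A_I$ is the principal submatrix of $\mathbf A$ indexed by $I$.

The observations $\mathbf y_1,\dots,\mathbf y_K$ have an $N\times N$ covariance matrix $\mathbf R>0$. The precision matrix $\mathbf M=\mathbf R^{-1}$ has eigenvalues $g_1\ge\dots\ge g_N$. The SCM is $\hat{\mathbf R}=K^{-1}\sum_i\mathbf y_i\mathbf y_i^H$. We put $a=K-N$ and $c=N/K$, and define

$$
S(z)=\frac1z+\frac1K\sum_j\frac1{g_j-z},\qquad \Xi(z)=\frac1K\sum_j\frac{|z|^2}{|z-g_j|^2},\qquad h(z)=\frac1K\sum_j\log|z-g_j|-\log|z|.
$$

The function $\Phi=1/S$ and the restriction of $1-\Xi$ to the real axis correspond to the functions $\Phi$ and $\xi$ of [1]. Differentiation and the Cauchy–Schwarz inequality give

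$$
\partial_xh=-\operatorname{Re}S,\qquad \partial_yh=\operatorname{Im}S=\frac{y\,(\Xi-1)}{|z|^2},\qquad |zS(z)-1|\le\sqrt{c\,\Xi(z)}.\tag{3}
$$

*2) Assumptions:* The local law uses only the first of the following.

- **(H1)** The observations are independent, zero-mean and Gaussian, either real ($\theta=1/2$) or circular complex ($\theta=1$), and $a\ge4$.
- **(H2)** The data are complex. The matrix $\mathbf M$ has $L$ fixed distinct eigenvalues $\gamma_1>\dots>\gamma_L$. Their multiplicities satisfy $N_m/K\to c_m>0$ as $K\to\infty$, with $c_\infty=\sum_mc_m<1$.

Under (H2), a subscript $\infty$ means that the weights $N_m/K$ are replaced by $c_m$.

- **(H3)** The minimum of $\Xi_\infty$ on each interval $(\gamma_{m+1},\gamma_m)$ is less than $1$.

Assumption (H3) is the separation condition (A4) of [1].

### B. Useful Results in RMT

Let $F$ be the Marchenko–Pastur law with ratio $c$ and population eigenvalues $1/g_j$. Put

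$$
u(s)=\frac{1-c}s+c\int\frac{dF(\lambda)}{s-\lambda},\qquad \hat u(s)=\frac{1-c}s+\frac1K\sum_k\frac1{s-\hat\sigma_k}.
$$

**Proposition 1** ([16], [17])**.** *For $\operatorname{Im}s>0$, $u(s)$ is the only solution of $S(u)=s$ in the lower half-plane. It extends continuously to $\mathbb R\setminus\{0\}$, and $F$ has density $-\operatorname{Im}u(s+\mathsf i0)/(\pi c)$, compactly supported in $(0,\infty)$. If $z\neq0$ and $\Xi(z)<1$, then $S(z)\notin\operatorname{supp}F\cup\{0\}$ and $u(S(z))=z$.*

For nonreal $z$, the last assertion follows from the first and (3). For real $z$ it is the support criterion of [17], because $z^2S'(z)=\Xi(z)-1$ there.

**Proposition 2** ([16], [18], [19], [3, Lemma 1])**.** *Under (H1) and (H2), almost surely, the $\hat\sigma_k$ eventually stay in a compact subset of $(0,\infty)$ and their empirical law tends to $F_\infty$.*

*If (H3) also holds, then for large $K$ the support of $F$ consists of $L$ intervals $\mathcal S_m$, which have disjoint limits and masses $N_m/N$. Fix $\epsilon>0$. Almost surely, the $\hat\sigma_k$ with $k\in\mathcal N_m$ are eventually within $\epsilon$ of $\mathcal S_m$. Moreover, $K(\hat u-u)=O_P(1)$ uniformly at distance at least $\epsilon$ from the support.*

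The last bound is proved in [3] on contours around the clusters. It extends to their exterior by the maximum principle.

### C. The Region $\Omega$ and the Measure $\mu$

Let $\Omega=\{z:\Xi(z)>1\}$, the points $g_j$ included, and

$$
V(z)=\max_{\tau\ge0}\ \frac1{2K}\log\frac{\prod_j\big(|z-g_j|^2+\tau|z|^2\big)}{(1+\tau)^K}.\tag{4}
$$

**Lemma 1.** *The following statements hold, and so do their versions with subscript $\infty$.*

1. *There is a continuous, compactly supported $v:(0,\infty)\to[0,\infty)$ such that $\Omega=\{x>0,\ |y|<v(x)\}$.*
2. *Put $w(x)=x+\mathsf iv(x)$, $\psi(x)=h(w(x))$ and $\ell(x)=S(w(x))$. Then $\ell$ is a decreasing homeomorphism of $(0,\infty)$, smooth where $v>0$. Also $\psi'=-\ell$ and $|x\ell(x)-1|\le\sqrt c$.*
3. *The function $V$ is continuously differentiable. It equals $K^{-1}\log|\det(z\mathbf I-\mathbf M)|$ outside $\Omega$. For $x>0$ we have $V(z)\le\log|z|+\psi(x)$, with equality in $\Omega$.*
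4. *The measure*
$$
d\mu(z)=\frac{-\ell'(x)}{2\pi c}\,\mathbf 1_\Omega(z)\,dx\,dy\tag{5}
$$
*is a probability measure, and $\Delta V=2\pi c\,\mu$.*
5. *If $s=\ell(x)$, then $u(s+\mathsf i0)=\overline{w(x)}$. The image of $\mu$ under $z\mapsto\ell(\operatorname{Re}z)$ is $F$.*

*Proof:* See Appendix A. ∎

## III. Main Results

Let $P(z)=\det(z\mathbf I-\mathbf D)$, and let $z_1,\dots,z_N$ be its zeros.

### A. The Characteristic Polynomial and the Local Law

We first identify $P$. Let $e_j$ be the $j$th elementary symmetric function of $1/\hat\sigma_1,\dots,1/\hat\sigma_N$.

**Theorem 1.** *Under (H1),*

$$
P(z)=\sum_{j=0}^N(-1)^j\frac{(a)_j}{K^j}\,e_j\,z^{N-j}.\tag{6}
$$

*For complex data, $P(z)$ is the minimum variance unbiased estimator of $\det(z\mathbf I-\mathbf M)$ in the model of all $\mathbf M>0$.*

*Proof:* See Section IV-A. ∎

Theorem 1 might suggest that the $z_j$ are close to the $g_j$. The next theorem, our main result, shows that they spread over $\Omega$ instead.

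**Theorem 2.** *There is an absolute constant $C$ such that, under (H1), for every $z\in\mathbb C$ and $t\ge0$,*

$$
\Pr\Big(\big|\log|P(z)|-KV(z)\big|>C(\log K+t)\Big)\le e^{-t}.\tag{7}
$$

*Moreover, for every compactly supported $C^2$ function $f$ on $\mathbb C$, with probability at least $1-e^{-t}$,*

$$
\Big|\sum_{j=1}^Nf(z_j)-N\int f\,d\mu\Big|\le C(\log K+t)\,\|\Delta f\|_{L^1}.\tag{8}
$$

*Proof:* See Section IV-B. ∎

*Remark 1:* The norm $\|\Delta f\|_{L^1}$ does not change when $f$ is dilated. Take a bump function of radius $\epsilon$ where the density (5) is of order one, with $N$ proportional to $K$. The main term in (8) is then of order $K\epsilon^2$, so the law holds whenever $\epsilon\gg\sqrt{(\log K)/K}$. It cannot hold for $\epsilon\ll K^{-1/2}$, where a disc has $N\mu$-mass much less than one.

*Remark 2:* The constant does not depend on the condition number of $\mathbf R$, on its multiplicities or on $N/K$. The point $z$ may lie on $\partial\Omega$, including where two components touch.

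*Remark 3:* By parts 3 and 4 of Lemma 1, $\int f\,d\mu=N^{-1}\sum_jf(g_j)$ for every $f$ harmonic near $\overline\Omega$. Hence the moments $\int z^k\,d\mu$ are those of $\mathbf M$. The leading terms of the traces of powers of $\mathbf D$ cannot reveal (5).

### B. Relation to the Direct Estimator

*1) The separated case:* Under (H3) and for large $K$, the region $\Omega$ has $L$ components $\Omega_m\ni\gamma_m$ with disjoint closures. Write $\Omega_m\cap\mathbb R=(\omega_m^-,\omega_m^+)$.

**Theorem 3.** *Assume (H1)–(H3). Uniformly on compact subsets of $\{z\ne0:\Xi_\infty(z)<1\}$,*

$$
\operatorname{tr}(z\mathbf I-\mathbf D)^{-1}-\operatorname{tr}(z\mathbf I-\mathbf M)^{-1}=K(\hat u-u)(S(z))\,S'(z)+\frac{\Phi''(z)}{2\Phi'(z)}+o_P(1).\tag{9}
$$

*For every small $\epsilon>0$, with probability tending to one, exactly $N_m$ eigenvalues of $\mathbf D$ lie within $\epsilon$ of $\Omega_m$, for each $m$. Their average $\tilde\gamma_m$ satisfies*

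$$
\tilde\gamma_m=\breve\gamma_m+\frac1{N_m}\Big(\frac{\omega_m^-+\omega_m^+}2-\eta_m\Big)+o_P(K^{-1}),\tag{10}
$$

*where $\eta_m$ is the only pole of $\Phi$ in $\Omega_m$.*

*Proof:* See Section IV-C. ∎

*Remark 4:* Since $\sum_mN_m=N$, there are no outliers. Theorem 3 is a planar counterpart of the exact separation theorem of Bai and Silverstein [19].

*2) The general case:* Cut $\mu_\infty$ by vertical lines into $L$ slices with masses $c_1/c_\infty,\dots,c_L/c_\infty$, from right to left.

**Theorem 4.** *Under (H1) and (H2), $\breve\gamma_m$ converges in probability to the centroid of the $m$th slice. The cumulative error $\sum_{n\le m}c_n(\breve\gamma_n-\gamma_n)$ converges to*

$$
B_m=\min_{t>0}\Big\{\frac1{2\pi}\int_{|y|<v_\infty(t)}\big(\psi_\infty(t)-h_\infty(t+\mathsf iy)\big)dy+\sum_{n\le m}c_n(t-\gamma_n)_++\sum_{n>m}c_n(\gamma_n-t)_+\Big\}.\tag{11}
$$

*We have $B_m\ge0$ and $B_L=0$. For $m<L$, $B_m=0$ if and only if $\Xi_\infty(t)\le1$ for some $t\in(\gamma_{m+1},\gamma_m)$.*

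*Proof:* See Section IV-D. ∎

*Remark 5:* The vector $(\breve\gamma_1,\dots,\breve\gamma_L)$ is therefore consistent exactly when the $\gamma_m$ lie in distinct components of $\Omega_\infty$. This is the separation condition with a weak inequality in place of the strict one.

## IV. Proofs of Theorems 1–4

The law of the sample eigenvalues does not depend on the eigenvectors of $\mathbf M$, so we take $\mathbf M$ diagonal. The matrix $\mathbf W=K\mathbf M^{1/2}\hat{\mathbf R}\mathbf M^{1/2}$ is standard Wishart with $K$ degrees of freedom.

We use classical facts about such matrices [20], [21]. In particular, a $k\times k$ standard Wishart determinant with $n$ degrees of freedom is a product of independent variables $\theta^{-1}\mathrm{Gamma}(\theta(n-i))$, $0\le i<k$. Throughout, $\chi(s)=\prod_k(1-s/\hat\sigma_k)$.

### A. Proof of Theorem 1

On polynomials of degree less than $N$, define

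$$
\mathcal Dp(s)=\frac1K\Big(p'(s)+a\,\frac{p(s)-p(0)\chi(s)}s\Big).
$$

In the basis $\chi(s)/(s-\hat\sigma_l)$, the $k$th coordinate of $p$ is $p(\hat\sigma_k)/\chi'(\hat\sigma_k)$. Evaluating at the $\hat\sigma_k$ shows that the matrix of $\mathcal D$ in this basis is $\mathbf D$.

Now use the basis $p_j=(Ks)^j/(a+1)_j$, $0\le j<N$. We have $\mathcal Dp_j=p_{j-1}$ for $j\ge1$, and

$$
\mathcal Dp_0=-\sum_{j=1}^N(-1)^j\frac{(a)_j}{K^j}e_j\,p_{j-1}.
$$

This is a companion matrix, which gives (6).

Next, $e_j=K^j\sum_{|I|=j}\det\mathbf M_I\det(\mathbf W^{-1})_I$. The inverse of $(\mathbf W^{-1})_I$ is standard Wishart with $a+j$ degrees of freedom. For complex data this gives $E\det(\mathbf W^{-1})_I=1/(a)_j$, so $P$ is unbiased. Since $\hat{\mathbf R}$ is complete and sufficient, the Lehmann–Scheffé theorem finishes the proof. ∎

### B. Proof of Theorem 2

Define a linear bijection $\mathcal A$ between polynomials of degree at most $N$, in $s$ and in $z$, by

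$$
\mathcal A\,s^{N-k}=\frac{(K-k-1)!}{(K-1)!}(Kz)^k,\qquad0\le k\le N.
$$

Put

$$
q(s)=\det\mathbf M\,\det(s\mathbf I-\hat{\mathbf R}),\qquad Z_I=\frac{(K-|I|)!}{K!}\det\mathbf W_I,\qquad Z=Z_{\{1,\dots,N\}}.
$$

Then $EZ_I=1$. Expanding $q$ in principal minors and comparing with (6), we get

$$
\mathcal Aq(z)=\sum_I\frac K{K-|I|}(-z)^{|I|}Z_I\prod_{j\notin I}g_j=(-1)^N\frac Ka\,Z\,P(z).\tag{12}
$$

The gamma representation gives $EZ^{-1}\le K^2$, so it is enough to bound $|\mathcal Aq|$ from above and below. We will use the quantity

$$
\delta=1-\sqrt c\ \ge\ \frac a{2K}\ \ge\ \frac2K.
$$

*1) The upper bound:* Identity (13) below is a Wishart analogue of the second moment identities in [9].

**Lemma 2.** *For all $z$, $E|\mathcal Aq(z)|^2\le K^4e^{2KV(z)}$.*

*Proof:* View $\det\mathbf W_I$ as the Gram determinant of independent Gaussian rows. Given the rows in $I\cap J$, the variables $Z_I$ and $Z_J$ are independent, and each has conditional mean $Z_{I\cap J}$. Hence, with $k=|I\cap J|$,

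$$
EZ_IZ_J=EZ_{I\cap J}^2=\prod_{i=0}^{k-1}\frac{K-i+1/\theta}{K-i}=E(1+\tau)^k,
$$

where $1/(1+\tau)$ has the law $\mathrm{Beta}(K+1,1/\theta)$. Let $H(z)=\sum_I(-z)^{|I|}Z_I\prod_{j\notin I}g_j$. Summing over $I$ and $J$ gives

$$
E|H(z)|^2=E\prod_j\big(|z-g_j|^2+\tau|z|^2\big).\tag{13}
$$

By (4), this is at most $e^{2KV(z)}E(1+\tau)^K\le K^2e^{2KV(z)}$.

The radial derivative $(x\partial_x+y\partial_y)V$ equals $1-\operatorname{Re}(zS(z))$ outside $\Omega$ and $1-x\ell(x)$ inside. Both are at most $\sqrt c$, by (3) and Lemma 1. Therefore $V(rz)\le V(z)+\sqrt c\log r$ for $r\ge1$. By (12),

$$
\mathcal Aq(z)=K\int_1^\infty H(rz)\,r^{-K-1}dr.
$$

Minkowski's inequality bounds the $L^2$ norm of the right side by $K\delta^{-1}e^{KV(z)}\le K^2e^{KV(z)}$. ∎

*2) An extremal polynomial:* For $s>0$, let

$$
\varphi(s)=\min_{x>0}\big(sx+\psi(x)\big).
$$

By Lemma 1, the minimum is attained where $\ell(x)=s$, and there $sx\le2$.

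**Lemma 3.** *For every $z_0\in\mathbb C$ there is a deterministic polynomial $p$ of degree at most $N$ such that*

$$
\mathcal Ap(z_0)=e^{KV(z_0)},\qquad s^a|p(s)|\le K^3e^{K(\varphi(s)-1)}\quad(s>0).
$$

*Its coefficient of $s^N$ has modulus at most $\det\mathbf M$.*

*Proof:* Let $\tau_0$ attain the maximum in (4) at $z_0$, and set

$$
Q(z)=\frac{e^{-KV(z_0)}}{(1+\tau_0)^K}\prod_j\big((z-g_j)(\bar z_0-g_j)+\tau_0z\bar z_0\big).
$$

Then $Q(z_0)=e^{KV(z_0)}$. The Cauchy–Schwarz inequality, applied to each factor, gives $|Q|\le e^{KV}$ everywhere. Take $p=\mathcal A^{-1}Q$. Its coefficient of $s^N$ is $Q(0)$, and $e^{KV(0)}=\det\mathbf M$.

Laplace inversion, applied to each monomial, gives for every $x>0$

$$
s^{a-1}p(s)=\frac{K!}{2\pi K^K}\int_{\mathbb R}e^{Ksz}Q(z)z^{-K}dy,\qquad z=x+\mathsf iy.\tag{14}
$$

For $y\ge Kx$ we have $Ky\,\partial_yh\le N-K/(1+K^{-2})\le-3$. In particular $v(x)<Kx$, and Lemma 1 yields

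$$
|Q(z)z^{-K}|\le e^{K\psi(x)}\min\{1,(Kx/|y|)^3\}.
$$

The integral in (14) therefore has modulus at most $3Kx\,e^{K(sx+\psi(x))}$. Choose $x$ with $\ell(x)=s$, and use $sx\le2$ and $K!\le e\sqrt K(K/e)^K$. ∎

*3) The lower bound:* We need two facts about the sample eigenvalues. The first controls interpolation at these points. The second says that no eigenvalue can be predicted too accurately from the others.

**Lemma 4.** *Let $T\ge2$. Each of the following statements fails with probability at most $K^CT^{-1/2}$.*

*(a) For all $k$, $\ e^{K(\varphi(\hat\sigma_k)-1)}\le T\,\hat\sigma_k^{a+1}|q'(\hat\sigma_k)|$.*

*(b) For all $k$, $\ |\hat\sigma_k-\zeta_k|\ge T^{-2}\hat\sigma_k$. Here $\zeta_k\in\mathbb C$ is the value at $(\hat\sigma_l)_{l\ne k}$ of any given symmetric measurable function.*

*Proof:* See Appendix B. ∎

Fix $z_0$, take $p$ from Lemma 3, and let $q_k(s)=q(s)/(s-\hat\sigma_k)$. Lagrange interpolation gives

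$$
p=\alpha q+\sum_k\frac{p(\hat\sigma_k)}{q'(\hat\sigma_k)}\,q_k,\qquad|\alpha|\le1.\tag{15}
$$

When (a) holds, the coefficient of $q_k$ has modulus at most $K^3T\hat\sigma_k$.

The polynomial $q_k$ does not involve $\hat\sigma_k$, and

$$
\mathcal Aq(z_0)=\mathcal A(sq_k)(z_0)-\hat\sigma_k\,\mathcal Aq_k(z_0).
$$

Apply (b) with $\zeta_k=\mathcal A(sq_k)(z_0)/\mathcal Aq_k(z_0)$, taking $\zeta_k=0$ if the denominator vanishes. In either case,

$$
\hat\sigma_k|\mathcal Aq_k(z_0)|\le T^2|\mathcal Aq(z_0)|.
$$

Applying $\mathcal A$ to (15) and evaluating at $z_0$, we obtain

$$
e^{KV(z_0)}\le(1+NK^3T^3)\,|\mathcal Aq(z_0)|.\tag{16}
$$

*4) End of the proof:* By Lemma 2 and Markov's inequality, the bounds $|\mathcal Aq(z_0)|\le Te^{KV(z_0)}$ and $T^{-1}\le Z\le T$ fail with probability at most $K^C/T$. Together with (12) and (16), this gives

$$
\big|\log|P(z_0)|-KV(z_0)\big|\le4\log T+C\log K
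$$

with probability at least $1-K^CT^{-1/2}$. The choice $T=K^{2C}e^{2t}$ proves (7).

For (8), Green's formula and Lemma 1 give

$$
\sum_jf(z_j)-N\int f\,d\mu=\frac1{2\pi}\int\Delta f\,\big(\log|P|-KV\big)\,dx\,dy.
$$

By (7), the variable $Y(z)=C^{-1}\big|\log|P(z)|-KV(z)\big|-\log K$ satisfies $Ee^{Y(z)/2}\le2$. By Jensen's inequality, so does its average against the probability density $|\Delta f|/\|\Delta f\|_{L^1}$. Markov's inequality gives (8), after enlarging $C$. ∎

### C. Proof of Theorem 3

*1) A positivity property:* We claim that

$$
\operatorname{Re}\Phi'(z)\ge\frac{1-\Xi(z)}{|zS(z)|^2}>0\qquad\text{if }z\ne0,\ \Xi(z)<1.\tag{17}
$$

Let $b$ be uniformly distributed over the $N$ numbers $z/(g_j-z)$ and $a$ zeros, and let $\beta=Eb$. Then $zS=1+\beta$, $\ \Xi=E|b|^2$, and

$$
\Phi'=\frac{1-Eb^2}{(1+\beta)^2}=\frac{1-\beta}{1+\beta}-\frac{E(b-\beta)^2}{(1+\beta)^2}.
$$

The first term has real part $(1-|\beta|^2)/|1+\beta|^2$. The second has modulus at most $(\Xi-|\beta|^2)/|1+\beta|^2$. This proves (17).

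Let $U(s)=(1-c)\log|s|+c\int\log|s-\lambda|\,dF(\lambda)$. It is continuous for $s\ne0$, because $F$ has a bounded density. For nonreal $s$, (3) gives $\Xi(u(s))<1$, and $s^2u'(s)=-1/\Phi'(u(s))$. By (17), $U$ is concave along every nonreal ray from the origin. By continuity it is also concave along the two real rays.

*2) Laplace's method:* Let $z$ range over a compact set as in the theorem, and put $s_0=S(z)$. Then $s_0$ stays away from $0$ and from $\operatorname{supp}F$. Also $u(s_0)=z$ and $\operatorname{Re}(zs_0)\ge1-\sqrt c$. Termwise integration and (6) give

$$
P(z)=\frac{K^az^Ks_0^ae^{-Kzs_0}\chi(s_0)}{\Gamma(a)}\int_0^\infty J(r)\frac{dr}r,\qquad J(r)=e^{-Kzs_0(r-1)}r^a\frac{\chi(rs_0)}{\chi(s_0)}.
$$

We have $J(1)=1$ and $J'/J=Ks_0(\hat u(rs_0)-z)$. By Proposition 2, on a small fixed interval $|r-1|\le\epsilon_0$,

$$
\log J(r)=-\frac{K(r-1)^2}{2\Phi'(z)}+O(K|r-1|^3)+O_P(|r-1|).
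$$

By (17), this interval contributes $\sqrt{2\pi\Phi'(z)/K}\,(1+o_P(1))$, with the principal square root.

For the remaining $r$, put $G(r)=U(rs_0)-U(s_0)-(r-1)\operatorname{Re}(zs_0)$. Uniformly in $r$ and $z$,

$$
K^{-1}\log|J(r)|\le G(r)+o_P(1).
$$

To see this, bound $\log|s-\lambda|$ by $\log\max(|s-\lambda|,\epsilon')$, which is Lipschitz in $\lambda$ uniformly in $s$. Then use Proposition 2 and let $\epsilon'\to0$.

The function $G$ is concave, with $G(1)=G'(1)=0$ and $G''(1)$ uniformly negative. Hence $G\le-\kappa$ for $|r-1|\ge\epsilon_0$, with $\kappa>0$ fixed. The integral $\int e^G\,dr/r$ is bounded, because $G=(1-c)\log r+O(1)$ near zero and $G$ decreases linearly at infinity. The remaining contribution is therefore exponentially small, and

$$
P(z)=\frac{K^a}{\Gamma(a)}\sqrt{\frac{2\pi\Phi'(z)}K}\;z^KS(z)^ae^{-KzS(z)}\chi(S(z))\,(1+o_P(1)).\tag{18}
$$

The error is analytic in $z$, and the estimate holds on a slightly larger compact set. We may therefore take logarithmic derivatives. Since $K/z-KS(z)=\operatorname{tr}(z\mathbf I-\mathbf M)^{-1}$, this gives (9).

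*3) Counts and centroids:* Let $\mathcal C_m$ be a positively oriented contour close to the closure of the $m$th component of $\Omega_\infty$ and enclosing it. Choose it in $\{\Xi_\infty<1\}$ and crossing the real axis twice. By (3) and Lemma 1, $S$ exchanges the upper and lower half-planes there and reverses the order of the two crossings. Hence $S(\mathcal C_m)$ winds once positively around $\mathcal S_m$, and not around $0$ or the other clusters.

Integrate (9) over $\mathcal C_m$. The first term on the right contributes zero for large $K$, by Proposition 2. The second contributes zero, because (17) prevents $\Phi'$ from winding around the origin. The number of $z_j$ inside $\mathcal C_m$ is thus $N_m+o_P(1)$. Being an integer, it equals $N_m$ with probability tending to one.

Now multiply (9) by $z$ and integrate:

$$
N_m(\tilde\gamma_m-\gamma_m)=\frac K{2\pi\mathsf i}\oint_{S(\mathcal C_m)}u(\hat u-u)\,ds+\frac1{4\pi\mathsf i}\oint_{\mathcal C_m}z\frac{\Phi''}{\Phi'}\,dz+o_P(1).\tag{19}
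$$

The residue of $\hat u^2$ at $\hat\sigma_k$ is $2\mathbf D_{kk}/K$, and $\oint u^2ds=-2\oint zS(z)\,dz$. Hence

$$
N_m(\breve\gamma_m-\gamma_m)=\frac K{4\pi\mathsf i}\oint_{S(\mathcal C_m)}(\hat u^2-u^2)\,ds.
$$

This differs from the first term in (19) by $O_P(1/K)$.

The rational function $\Phi$ has degree $L+1$, so the $2L$ points $\omega_n^\pm$ are all of its critical points, and each is simple. Its poles are therefore simple, and they lie in $\Omega$ by (3). Since $\Phi'$ has winding number zero on $\mathcal C_m$, it has exactly one double pole $\eta_m$ inside. The second term in (19) equals $(\omega_m^-+\omega_m^+)/2-\eta_m$, which proves (10). ∎

### D. Proof of Theorem 4

We first show that

$$
E\sum_k\mathbf D_{kk}^2=O(K).\tag{20}
$$

The unordered sample eigenvalues have density $\Pi^2f_0$, where $\Pi$ is the Vandermonde determinant and

$$
f_0(\sigma)\propto\prod_k\sigma_k^a\int e^{-K\operatorname{tr}(\mathbf M\mathbf U\operatorname{diag}(\sigma)\mathbf U^H)}d\mathbf U.
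$$

The integral is over the unitary group [21]. Thus $|\partial_k\log f_0|\le a/\sigma_k+K\gamma_1$. Since $\Pi$ is harmonic, integration by parts gives $\int|\nabla\Pi|^2f_0=-\int\Pi\,\nabla\Pi\cdot\nabla f_0$. By the Cauchy–Schwarz inequality,

$$
E\big|\nabla\log|\Pi|\big|^2\le E|\nabla\log f_0|^2=O(K^3),
$$

where we used $E\operatorname{tr}\mathbf W^{-2}=NK/(a^3-a)$. As $K\mathbf D_{kk}=a/\hat\sigma_k+\partial_k\log|\Pi|$, (20) follows.

For a smooth function $\phi$, symmetrization gives

$$
\frac1N\sum_k\phi(\hat\sigma_k)\mathbf D_{kk}=\frac{1-c}N\sum_k\frac{\phi(\hat\sigma_k)}{\hat\sigma_k}+\frac1{2NK}\sum_{k\ne l}\frac{\phi(\hat\sigma_k)-\phi(\hat\sigma_l)}{\hat\sigma_k-\hat\sigma_l}.
$$

By Proposition 2, this converges to the corresponding integrals against $F_\infty$. The same symmetrization and Lemma 1 identify the limit as

$$
\lim_{\epsilon\downarrow0}\int\phi(s)\operatorname{Re}u_\infty(s+\mathsf i\epsilon)\,dF_\infty(s)=\int\phi(\ell_\infty(x))\,x\,d\mu_\infty.
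$$

Choose $t_m>0$ with $c_\infty\mu_\infty(x>t_m)=\sum_{n\le m}c_n$. Let $\phi$ approximate the indicator of $(0,\ell_\infty(t_m))$ in $L^2(F_\infty)$. Then $\phi(\hat\sigma_k)$ approximates the indicator of $k\le N_1+\dots+N_m$ in mean square over $k$. By (20) and the Cauchy–Schwarz inequality,

$$
\sum_{n\le m}c_n\breve\gamma_n\longrightarrow c_\infty\int_{x>t_m}x\,d\mu_\infty
$$

in probability. This proves the first assertion.

The limit of the cumulative error is the value at $t_m$ of the convex function

$$
t\mapsto c_\infty\int(x-t)_+\,d\mu_\infty-\sum_{n\le m}c_n(\gamma_n-t).\tag{21}
$$

Its derivative vanishes at $t_m$, so this value is its minimum.

The function $V_\infty-\sum_nc_n\log|z-\gamma_n|$ vanishes outside $\Omega_\infty$ and equals $\psi_\infty(x)-h_\infty(z)>0$ inside. Its Laplacian is $2\pi(c_\infty\mu_\infty-\sum_nc_n\delta_{\gamma_n})$. The Laplacian of $(x-t)_+$ is length measure on the line $x=t$. Green's formula therefore turns (21) into the expression in braces in (11).

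All three terms of that expression are nonnegative. For $m<L$, they vanish together exactly when $v_\infty(t)=0$ and $\gamma_{m+1}\le t\le\gamma_m$. For $m=L$, they vanish for all small $t$. ∎

## V. Examples

The following examples are exact calculations. No simulation is involved.

### A. White Data

Let $\mathbf M=\mathbf I$. Then $\Omega$ is the disc with center $1/(1-c)$ and radius $\sqrt c/(1-c)$. On its boundary $S(z)=|z|^{-2}=(1-c)/(2x-1)$, so

$$
d\mu=\frac{1-c}{\pi c\,(2x-1)^2}\,\mathbf 1_\Omega\,dx\,dy.
$$

This is the uniform law on $\Omega$ for the hyperbolic metric of the half-plane $x>1/2$.

Suppose that the $\hat\sigma_k$ in (1) are replaced by the zeros of the Laguerre polynomial $\sum_j\binom Nj(-Ks)^j/(a)_j$. These zeros obey the same Marchenko–Pastur law, but (6) now gives $P(z)=(z-1)^N$. Thus Theorem 2 cannot follow from the limiting sample spectrum alone. Hall and Ho [9] give a similar example with Hermite polynomials.

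### B. The Nonseparated Experiment of [1]

Keeping two terms of $\Xi_\infty$ and minimizing gives

$$
\min_{(\gamma_{m+1},\gamma_m)}\Xi_\infty\ \ge\ \frac{\big((c_m\gamma_{m+1}^2)^{1/3}+(c_{m+1}\gamma_m^2)^{1/3}\big)^3}{(\gamma_m-\gamma_{m+1})^2},
$$

with equality when $L=2$. The second experiment of [1] has $(\gamma_1,\gamma_2,\gamma_3)=(1,1/2,1/3)$ and $c_m=1/8$. The two lower bounds exceed $2$ and $6$, so $B_1>0$ and $B_2>0$.

In that experiment $\breve\gamma_1$ therefore converges to a value above $\gamma_1$, and $\breve\gamma_3$ to a value below $\gamma_3$. The estimate $\sum_mN_m\breve\gamma_m=\operatorname{tr}\mathbf D$ of $\operatorname{tr}\mathbf M$ remains exactly unbiased, in agreement with the accuracy reported for it in [1].

## VI. Conclusion

The direct estimator of precision matrix eigenvalues is a normalized block trace of a matrix whose characteristic polynomial is unbiased for that of the precision matrix. We determined the distribution of the eigenvalues of this matrix down to the optimal scale, up to a logarithm, uniformly over all Gaussian populations. The eigenvalues fill a planar region, and the direct estimator converges to the centroids of its vertical slices. This gives the exact range in which the estimator is consistent.

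The proofs use Gaussianity, and Theorems 3 and 4 are proved for complex data only. We have not treated other distributions or the statistics of the eigenvalues at the scale $K^{-1/2}$.

## Appendix A: Proof of Lemma 1

*Part 1.* We have $\Xi<1$ for $x\le0$, near $0$ and near $\infty$. Fix $x>0$ and put $t=|z|^{-2}$. Then

$$
\Xi=\frac1K\sum_j\frac1{1+t(g_j^2-2xg_j)},\qquad0\le t<x^{-2}.
$$

This is convex in $t$ and equals $c<1$ at $t=0$. It therefore reaches the level $1$ at most once, and does so with positive slope. This defines $v(x)$, with $\Xi>1$ for $|y|<v(x)$ and $\Xi<1$ for $|y|>v(x)$. These strict inequalities imply that $v$ is continuous. The implicit function theorem shows that it is smooth where it is positive.

*Part 2.* By (3), $h(x+\mathsf iy)$ increases strictly in $|y|$ up to $v(x)$ and then decreases strictly. Hence $\psi(x)=\max_yh(x+\mathsf iy)$, and $\ell(x)$ is real. Differentiating the maximum gives $\psi'=-\ell$.

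The three lines theorem for the subharmonic function $h$ shows that $\psi$ is convex, so $\ell$ is nonincreasing. It is strictly decreasing because $S$ takes each value finitely often. Since $\Xi(w(x))\le1$, taking real parts in the last bound of (3) gives $|x\ell(x)-1|\le\sqrt c$. In particular $\ell$ maps $(0,\infty)$ onto itself.

*Part 3.* For $z\ne0$, substitute $y'^2=y^2+\tau|z|^2$ in (4). This gives

$$
V(z)=\log|z|+\max_{y'\ge|y|}h(x+\mathsf iy'),
$$

and the stated formulas follow. The gradient of the last term is $(-\ell,0)$ inside $\Omega$ and $(-\operatorname{Re}S,\operatorname{Im}S)$ outside. These agree on $\partial\Omega$, so $V$ is $C^1$.

*Part 4.* The function $V$ is a continuous supremum of subharmonic functions, and $V=c\log|z|+o(1)$ at infinity. Hence $\Delta V$ is a positive measure of mass $2\pi c$. It vanishes outside $\overline\Omega$ and has density $\psi''=-\ell'$ in $\Omega$.

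Since $V$ is $C^1$, discs of radius $r$ have mass $o(r)$, uniformly. The set $\partial\Omega$ is a compact subset of an algebraic curve, so it is covered by $O(1/r)$ such discs. It therefore carries no mass.

*Part 5.* For $s>0$, let $u=u(s+\mathsf i0)$. By continuity, $S(u)=s$ and $\Xi(u)\le1$. The last bound in (3) gives $x=\operatorname{Re}u>0$. If $u$ is real, then $v(x)=0$. Otherwise (3) forces $\Xi(u)=1$. In both cases $u=\overline{w(x)}$ and $s=\ell(x)$. Thus $F$ has density $v(x)/(\pi c)$ at $\ell(x)$, and by (5) so does the image of $\mu$.

The same arguments apply with the weights $c_m$. ∎

## Appendix B: Proof of Lemma 4

Let $\mathcal E=\{\operatorname{tr}\mathbf W\le T,\ \operatorname{tr}\mathbf W^{-1}\le T\}$. Since $E\operatorname{tr}\mathbf W=NK$ and $E\operatorname{tr}\mathbf W^{-1}\le N/(a-1)$, we have $\Pr(\mathcal E^c)\le2K^2/T$. It suffices to work on $\mathcal E$.

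The density of $\hat{\mathbf R}$ at $\mathbf X>0$ is

$$
\frac{(\theta K)^{\theta KN}(\det\mathbf M)^{\theta K}}{\pi^{\theta N(N-1)/2}\prod_{i=0}^{N-1}\Gamma(\theta(K-i))}\,(\det\mathbf X)^{\theta(a+1)-1}e^{-\theta K\operatorname{tr}\mathbf M\mathbf X}.\tag{22}
$$

Mark one eigenvalue $s$, with unit eigenvector $\mathbf e$, and write $\mathbf X=s\,\mathbf e\mathbf e^H+\mathbf X'$, where $\mathbf X'$ acts on $\mathbf e^\perp$. Summed over the $N$ possible marks, Lebesgue measure becomes

$$
\frac{\pi^{\theta(N-1)}\Gamma(\theta)}{\Gamma(\theta N)}\,|\det(s\mathbf I-\mathbf X')|^{2\theta}\,ds\,d\mathbf X'\,d\mathbf e.\tag{23}
$$

Here $d\mathbf e$ is the uniform probability measure, and the constant is the volume of projective space.

*Part (a).* Let $\rho(s)$ be the density of the measure $E\sum_k|q'(\hat\sigma_k)|^{-2\theta}\delta_{\hat\sigma_k}$. The weight cancels the determinant in (23). The integral over $\mathbf X'$ is then the Wishart normalizing integral with parameters $N-1$ and $K-1$. The compression of $\mathbf M$ to $\mathbf e^\perp$ has determinant $\det\mathbf M\cdot\mathbf e^H\mathbf R\mathbf e$. Hence

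$$
\rho(s)=\frac{\Gamma(\theta)(\theta K)^{\theta(K+N-1)}}{\Gamma(\theta N)\Gamma(\theta K)}\,\frac{s^{\theta(a+1)-1}}{(\det\mathbf M)^\theta}\int\frac{e^{-\theta Ks\,\mathbf e^H\mathbf M\mathbf e}}{(\mathbf e^H\mathbf R\mathbf e)^{\theta(K-1)}}\,d\mathbf e.\tag{24}
$$

Insert the gamma integral

$$
(\mathbf e^H\mathbf R\mathbf e)^{-\theta(K-1)}=\frac{(\theta Ks)^{\theta(K-1)}}{\Gamma(\theta(K-1))}\int_0^\infty r^{\theta(K-1)}e^{-\theta Ksr\,\mathbf e^H\mathbf R\mathbf e}\,\frac{dr}r.
$$

For each $r>0$, let $x=x(r)$ be the smallest solution of $|w(x)|^2=r$, which exists by continuity. The matrix $\mathbf B=\mathbf M+r\mathbf R-2x\mathbf I$ has eigenvalues $|g_j-w(x)|^2/g_j$. It is therefore positive definite, and

$$
\det\mathbf B=\frac{r^Ke^{2K\psi(x)}}{\det\mathbf M}.
$$

We use two elementary facts. First, $e^{-\theta Kst}\le(N/(eKst))^{\theta N}$ for $t>0$. Second, writing a Gaussian integral in polar coordinates gives $\int(\mathbf e^H\mathbf B\mathbf e)^{-\theta N}d\mathbf e=(\det\mathbf B)^{-\theta}$. Together they yield

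$$
\int e^{-\theta Ks\,\mathbf e^H(\mathbf M+r\mathbf R)\mathbf e}\,d\mathbf e\le\Big(\frac N{eKs}\Big)^{\theta N}(\det\mathbf M)^\theta\,r^{-\theta K}e^{-2\theta K(sx+\psi(x))}.
$$

Substitute this in (24). The powers of $\det\mathbf M$ cancel, and the power of $s$ becomes $2\theta a-1$. By Stirling's formula, the constant is

$$
\frac{\Gamma(\theta)(\theta N/e)^{\theta N}}{\Gamma(\theta N)}\cdot\frac{(\theta K)^{2\theta(K-1)}}{\Gamma(\theta K)\Gamma(\theta(K-1))}\le K^Ce^{2\theta K}.
$$

Consequently

$$
\rho(s)\Big(\frac{e^{K(\varphi(s)-1)}}{s^{a+1}}\Big)^{2\theta}\le\frac{K^C}s\int_0^\infty(s\sqrt r)^{-2\theta}e^{-2\theta K(sx+\psi(x)-\varphi(s))}\,\frac{dr}r.\tag{25}
$$

Put $x_1=\delta/(4s)$, where $\delta=1-\sqrt c\ge2/K$. The exponential in (25) is at most $1$, so the range $\sqrt r\ge x_1$ contributes at most $C\delta^{-2}$ to the integral.

For $x'\le x_1$, Lemma 1 gives $s+\psi'(x')\le-3\delta/(4x')$. If $\sqrt r<x_1$, then $x\le\sqrt r<x_1$, and integrating from $x$ to $x_1$ gives

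$$
K\big(sx+\psi(x)-\varphi(s)\big)\ge\tfrac32\log(x_1/\sqrt r).
$$

The exponential is then at most $(\sqrt r/x_1)^{3\theta}$, and this range also contributes at most $C\delta^{-2}$. Thus the right side of (25) is at most $K^C/s$.

On $\mathcal E$ we have $(KT)^{-1}\mathbf R\le\hat{\mathbf R}\le(T/K)\mathbf R$. Every $\hat\sigma_k$ then lies in the deterministic set $\bigcup_j[1/(KTg_j),\,T/(Kg_j)]$, whose measure under $ds/s$ is at most $2N\log T$. Integrate (25) over this set and apply Markov's inequality. The probability that $\mathcal E$ holds and (a) fails is at most $K^CT^{-2\theta}\log T\le K^CT^{-1/2}$.

*Part (b).* Choose the mark $k$ uniformly at random and condition on $(\mathbf e,\mathbf X')$. This fixes $q_k$ and $\zeta_k$. By (22) and (23), the conditional density of $\hat\sigma_k$ is

$$
f(s)\propto s^{\theta(a+1)-1}e^{-bs}|q_k(s)|^{2\theta},\qquad b=\theta K\,\mathbf e^H\mathbf M\mathbf e.
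$$

On $\mathcal E$ we have $b\hat\sigma_k\le\operatorname{tr}\mathbf W\le T$.

Suppose that $bs_0\le T$, and let $I=[s_0,s_0(1+1/T)]$. On $I$, the factor $s^{\theta(a+1)-1}e^{-bs}$ is at least $e^{-1}$ times its value at $s_0$. Markov's polynomial inequality gives

$$
\max_I|q_k'|\le2N^2|I|^{-1}\max_I|q_k|.
$$

Hence $|q_k|\ge|q_k(s_0)|/2$ on a subinterval of length $|I|/(4N^2)$. Since $\int f=1$, it follows that

$$
s_0f(s_0)\le16eN^2T.
$$

The set $\{s>0:|s-\zeta_k|<T^{-2}s\}$ has measure at most $3T^{-2}$ under $ds/s$. Summing over the $N$ marks, the probability that $\mathcal E$ holds and (b) fails is at most $48eN^3/T$. ∎
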